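# THE OPTIMAL RATE OF THE SCALED PROJECTION METHOD FOR CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far the projection method for convex quadratic programming can be accelerated by prescribing its scaling parameters in advance. Without constraints, Chebyshev parameters give an objective error $O(N^{-2})$ after $N$ steps. We show that this acceleration does not survive the projection. For every $p>\log_2(1+\sqrt2)=1.2715\ldots$ and every choice of $N$ positive parameters, there is a convex quadratic program on which the error of the last iterate is at least of order $N^{-p}$. The program depends on the parameters and has at most $4N+2$ variables. Its feasible set is the ball of a polyhedral norm. By a known upper bound the exponent is sharp. Thus, over general convex sets, quadratic objectives allow no better exponent than arbitrary smooth convex objectives.

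*Key words:* Quadratic programming, Trust region problem, Projection method, Scaling parameters, Lower complexity bound.

## 1. Introduction

Let $H$ be a symmetric positive semidefinite matrix with $\|H\|\le L$, and let $\Omega$ be a closed convex set. We consider the problem

$$f(x)=\tfrac12x^THx+c^Tx=\min\qquad\text{s.t.}\quad x\in\Omega. \tag{1}$$

It is equivalent to the linear projection equation $x=P_\Omega[x-(Hx+c)]$, see [5]. When $\Omega$ is the ball of a norm, it is a trust region problem.

For the Euclidean ball, He [6] combined the CG method with a projection and contraction method. He found that its speed depends strongly on a scaling parameter $\mu$ multiplying $H$ and $c$. He also judged recursions of steepest descent type to be unsuitable for ill-conditioned problems. It is natural to ask whether a *sequence* of scaling parameters can remove this defect. With steplength one and variable $\mu$, his recursion becomes Goldstein's projection method [4],

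$$x^k=P_\Omega[x^{k-1}-\mu_k(Hx^{k-1}+c)],\qquad k=1,\dots,N. \tag{2}$$

For $\Omega=R^n$ the answer is yes. Following Young [11], one takes the $\mu_k$ to be reciprocals of Chebyshev nodes and obtains $f(x^N)-f(x^*)=O(LR^2N^{-2})$, where $\|x^0-x^*\|\le R$. This is the worst-case order of the CG method, and it cannot be improved [9]. For general $\Omega$ the same order is attained by adding momentum to (2), see [2].

Without momentum less is known. Put

$$p_*=\log_2(1+\sqrt2).$$

Bok and Altschuler [3] showed that for $N=2^j-1$ the silver stepsizes of [1] give

$$f(x^N)-f(x^*)\le CLR^2N^{-p_*} \tag{3}$$

with an absolute constant $C$, for every closed convex $\Omega$ and every convex $f$ with $L$-Lipschitz gradient. For unconstrained smooth convex minimization, Ma and Chen [8] proved that the exponent 2 cannot be reached with prescribed stepsizes. Their bound was improved in [10], among others, and Jeong and Hong [7] proved that the silver rate is sharp.

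These lower bounds necessarily use nonquadratic objectives, so they say nothing about (1). To our knowledge, the best exponent of (2) for quadratic programs was only known to lie between $p_*$ and $2$. In this paper we determine it.

**Theorem 1.** *For every $p>p_*$ there is a constant $c_p>0$ with the following property. Let $N\ge1$, $L,R>0$ and $\mu_1,\dots,\mu_N>0$ be given. Then there are a problem* (1) *in at most $4N+2$ variables, a solution $x^*$ and a point $x^0\in\Omega$ such that $H$ is diagonal, $0\preceq H\preceq LI$, $\Omega$ is the ball of a polyhedral norm, $\|x^0-x^*\|\le R$, and the iterates* (2) *satisfy*

$$f(x^N)-f(x^*)\ge c_pLR^2N^{-p}.$$

The parameters may depend on $N$, $L$ and $R$, and their size and order are arbitrary. Together with (3), the theorem shows that the best prescribed parameters need $e^{-0.786\ldots+o(1)}$ steps to guarantee an error $e\,LR^2$ in the last iterate. Without constraints, $O(e^{-1/2})$ steps suffice.

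Selecting long steps, and passing a displacement through them from one coordinate to the next, is the strategy of the lower bounds quoted above. We claim no novelty for this strategy, for the gradual turning of the gradient in Section 4, or for the extremal inequality behind Lemma 3. What is new is their realization by a quadratic function and linear constraints, whatever steps precede or follow the long ones. The proof uses none of the quoted results.

### 1.1. Outline and notation

Section 2 replaces (1) by a composite problem. Section 3 treats one long step, and Section 4 links many such steps. In Section 5 we select the long steps and prove Theorem 1.

Superscripts number the iterates, $\|\cdot\|$ is the Euclidean norm, and $t_+=\max\{t,0\}$. By scaling we may take $L=2$, and we then write $\alpha_k$ for $\mu_k$. We identify a step with its length, and call it *tiny* if this length is at most $1/2$.

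### 1.2. Basic observations

The following remarks only motivate the construction. A long gradient step overshoots because the gradient is evaluated at the old point. The projection is implicit and never overshoots, so any overshoot in (2) must come from $H$.

We therefore use the steps before a long step to displace a coordinate $w$ on which $H$ has a positive eigenvalue $\eta$. During the long step the gradient component $\eta w$ is frozen, and it drives the iterate uphill along a face of $\Omega$.

The difficulty comes afterwards. Each later step multiplies $w$ by $1-\alpha_k\eta$, and we have no control over the $\alpha_k$. We must either bring $w$ to rest or make its growth harmless.

## 2. The Composite Problem

Let $H$ be diagonal with $0\preceq H\preceq2I$. Let $h$ be the sum of a finite polyhedral convex function and finitely many indicator functions of half-spaces, with $h\ge0=h(0)$. The function

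$$F(x)=\tfrac12x^THx+h(x)$$

has its minimum $0$ at the origin. We consider the proximal gradient recursion

$$x^k=x^{k-1}-\alpha_k(Hx^{k-1}+v^k),\qquad v^k\in\partial h(x^k). \tag{4}$$

It determines $x^k$ uniquely. To verify a proposed sequence, it therefore suffices to exhibit the subgradients $v^k$.

**Lemma 1.** *Suppose that $\|x^0\|\le1$, $h(x^0)<\infty$ and $F(x^N)>0$. Then there is a problem* (1) *with one more variable, with diagonal Hessian of norm at most $2$ and with $\Omega$ the ball of a polyhedral norm, on which* (2) *starts within distance $2$ of a solution and ends with error at least $F(x^N)/2$.*

*Proof.* Replace each indicator function by a large multiple of the constraint violation. The finitely many $v^k$ remain subgradients, so we may assume that $h$ is finite.

For $J>0$, minimize $\frac12x^THx+J\varrho$ over $\Omega_J=\{(x,\varrho):h(x)\le J\varrho\}$. The origin is a solution. Start (2) at $(x^0,h(x^0)/J)$ and put $\pi=J\varrho$. From a point $(\bar x,\bar\pi)$, step $k$ minimizes

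$$\tfrac12\|x-(I-\alpha_kH)\bar x\|^2+\alpha_k\pi+\frac{(\pi-\bar\pi)^2}{2J^2}\qquad\text{s.t.}\quad\pi\ge h(x).$$

Without the last term this is the strongly convex problem which defines (4). By induction, the $k$th pair $(x,\pi)$ tends to $(x^k,h(x^k))$ as $J\to\infty$. A large $J$ gives the required distance and error.

Finally, let $o=(0,\varrho_0)$ with $\varrho_0$ large. Intersect $\Omega_J$ with $2o-\Omega_J$ and with a large cube centred at $o$. The result is a polytope, symmetric about its interior point $o$. It lies in $\Omega_J$ and contains the solution and all iterates, so the iteration is unchanged. Translating $o$ to the origin completes the proof. ∎

## 3. The Behaviour at One Long Step

The next lemma provides three auxiliary variables $\xi=(y,w,z)$. They raise a convex function $\varphi$ by a prescribed amount during one long step, at a small cost beforehand. Afterwards $\varphi$ returns to a low level and stays there.

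**Lemma 2.** *Let $\varepsilon>0$ be smaller than a suitable absolute constant, and let $E>0$. Let there be given preparatory steps $\beta_1,\dots,\beta_r$ with sum $U\ge\varepsilon^{-16}$, a step $b\ge\varepsilon^{-20}$, and any finite sequence of later steps. Put*

$$U_1=\min\{U,b\},\qquad \kappa^2=3\varepsilon^2E/U_1.$$

*There are $H_0=\operatorname{diag}(0,\eta,0)$ with $0<\eta\le2$, a finite polyhedral convex function $\varphi$ with $\varphi(0)=0$, and points $\xi^0=0,\xi^1,\dots,\xi^r$ such that*

(i) *$\xi^k\in\xi^{k-1}-\beta_k\big(H_0\xi^{k-1}+\partial\varphi(\xi^k)\big)$ and $0\le\varphi(\xi^{k-1})-\varphi(\xi^k)\le4\kappa^2\beta_k$.*

*Moreover, for every $W\in[E/2,3E/\varepsilon]$ there are a point $\xi^+$ and a polyhedral convex function $\chi\ge0$, whose domain is a half-space and which vanishes at $\xi^0,\dots,\xi^r$, such that*

(ii) *$\xi^+\in\xi^r-b\big(H_0\xi^r+(1-\varepsilon^2)\partial\varphi(\xi^+)+\partial\chi(\xi^+)\big)$ and $\varphi(\xi^+)=\varphi(\xi^r)+W$;*

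(iii) *if* (4) *is continued from $\xi^+$ with the later steps, the matrix $H_0$ and the function $\chi$, then each new iterate $\xi$ satisfies at least one of the following:*

- *$\varphi(\xi)\le\varphi(\xi^r)+4\varepsilon^2E$;*
- *the later steps taken so far are all tiny, and $\varphi(\xi)\le\varphi(\xi^+)-\varepsilon^{15}Et$, where $t$ is their sum.*

*Proof.* Append unit steps if necessary, and let $\alpha',\alpha''$ be the first two later steps which are not tiny. Put $\Theta=6\ln(1/\varepsilon)+2$. We distinguish three cases.

1. One of $\alpha',\alpha''$ is at most $\varepsilon^{-13}$. Let $1/\eta$ be the first such step.
2. Both exceed $\varepsilon^{-13}$, and the tiny steps before $\alpha'$, or those between $\alpha'$ and $\alpha''$, have sum at least $\Theta$. Let $\eta=1$.
3. In the remaining case let $\eta=1$.

Take $\sigma^2=\eta\varepsilon^2E$ in Cases 1 and 2, and $\sigma^2=\varepsilon^{-4}E/b$ in Case 3. Put $\zeta^2=\varepsilon^2E/b$ and $w_0=\sigma/(\eta+1/U_1)$, with $\sigma,\zeta,\kappa>0$. In every case

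$$\varepsilon^{13}\le\eta\le2,\qquad\sigma w_0\le\varepsilon^2E,\qquad\sigma^2\ge\varepsilon^{-4}E/b. \tag{5}$$

*The preparatory steps.* Define

$$w^k=-w_0\Big(1-\frac{\beta_{k+1}+\dots+\beta_r}{U_1}\Big)_+,\qquad \sigma\lambda_k=\frac{w^{k-1}-w^k}{\beta_k}-\eta w^{k-1}.$$

Then $0\le\lambda_1\le\dots\le\lambda_r\le1$. Let

$$y^k=y^{k-1}+(2-\lambda_k)\kappa\beta_k,\qquad z^k=z^{k-1}+\lambda_k\zeta\beta_k.$$

The first step with $w^k\ne0$ has $\lambda_k\beta_k\le w_0/\sigma\le b$, and the preparatory steps after it have sum at most $b$. Hence $z^r\le2\zeta b$.

Consider the linear form $Y=\kappa y+\sigma w-\zeta z$, with values $Y_k$ at $\xi^k$. Since $\kappa^2>\sigma w_0/U_1+\zeta^2$, we have

$$0<Y_k-Y_{k-1}\le\kappa(y^k-y^{k-1}).$$

Let $\psi$ be the convex function which vanishes up to $Y_1$, has slope $\lambda_k$ on $[Y_k,Y_{k+1}]$ for $1\le k<r$, and has slope $1$ beyond $Y_r$. Define

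$$\varphi(\xi)=\psi(Y)-2\kappa y+\kappa(y-y^r)_+.$$

Then $\big((\lambda_k-2)\kappa,\ \lambda_k\sigma,\ -\lambda_k\zeta\big)\in\partial\varphi(\xi^k)$, and (i) follows.

*The long step.* Let $\xi^+=(y^r,\,w^+,\,z^r+(1-\varepsilon^2)b\zeta)$, where $w^+$ is chosen so that $Y=Y_r+W$ at $\xi^+$. Then $|\sigma w^+-W|\le\varepsilon^2E$, and so

$$E/3\le\sigma w^+\le4E/\varepsilon.$$

Put

$$\tau=\varepsilon^2\sigma-\frac{w_0}{U_1}-\frac{w^++w_0}{b}.$$

By (5), the two subtracted terms are $O(\varepsilon^3\sigma)$. Thus $\varepsilon^2\sigma/2\le\tau\le\varepsilon^2\sigma$. Let $\chi=\tau w_+$ on the half-space

$$w\ge-w_0\quad\text{(Cases 1 and 2)},\qquad w\le w^++\tfrac12\varepsilon^3z\quad\text{(Case 3)},$$

and let $\chi=\infty$ outside it. The subgradients $(0,\sigma,-\zeta)\in\partial\varphi(\xi^+)$ and $(0,\tau,0)\in\partial\chi(\xi^+)$ give (ii).

*The later steps.* From now on $y=y^r$, and $z$ never decreases. Therefore

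$$\varphi(\xi)-\varphi(\xi^r)\le(Y-Y_r)_+\le(\sigma w-\zeta z)_++3\varepsilon^2E. \tag{6}$$

During the tiny steps before $\alpha'$, the variable $z$ is constant and $0\le w\le w^+e^{-\eta t}$. If $t\ge\varepsilon^{-14}$, then $\sigma w\le\varepsilon^2E$. If $t<\varepsilon^{-14}$, then

$$Y-Y_r\le W-\sigma w^+(1-e^{-\eta t})\le W-\varepsilon^{15}Et.$$

In both situations (6) gives (iii). It remains to show that $\sigma w\le\zeta z$ from the step $\alpha'$ on.

In Case 1 the step $1/\eta$ sets $w=0$, and $w$ stays there. If this step is $\alpha''$, then $\alpha'\eta>1$, so $w\le0$ between $\alpha'$ and $\alpha''$.

In Case 2 we have $w^+,w_0\le\varepsilon^{-6}\tau$. Suppose that the tiny steps before $\alpha'$ have sum at least $\Theta$. They bring $w$ below $\tau$ and then to $0$, because a tiny step $\alpha$ replaces $w\ge0$ by $((1-\alpha)w-\alpha\tau)_+$. Otherwise $\alpha'$ moves $w$ into $[-w_0,0]$, and the following tiny steps move it into $[-\tau,0]$. No step leaves this interval, since $(\alpha-1)|w|\le\alpha\tau$ there.

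In Case 3 we have $\tau\le3\varepsilon^{18}w^+$. A tiny step satisfies $1-\alpha\ge4^{-\alpha}$, and $4^{-\Theta}\ge\varepsilon^9$. Hence $w\ge\varepsilon^9w^+/2$ just before $\alpha'$. After $\alpha'$ the variable $w$ is negative, and $|w|\ge\varepsilon^5w^+/4$ just before $\alpha''$. The step $\alpha''$ projects $(\tilde w,z)$ onto the domain of $\chi$, where

$$\tilde w=(\alpha''-1)|w|-\alpha''\tau\ge\varepsilon^{-8}w^+/16.$$

With $e=\varepsilon^3/2$, the new value of $z$ is at least $e(\tilde w-w^+)/(1+e^2)\ge w^+/e$. Since $\zeta=2e\sigma$, the constraint $w\le w^++ez$ now gives

$$\sigma w-\zeta z\le\sigma(w^+-ez)\le0$$

at this and all subsequent iterates. ∎

## 4. The Behaviour along a Chain of Long Steps

Fix $\theta\in(0,1)$ and put $\delta=(1-\theta)/8$. Choose an integer $M$ with $\omega=\pi/(2M+2)\le\delta$, and put $\rho=\omega^2/32$. Throughout this section, $\varepsilon$ is sufficiently small in terms of $\theta$.

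From a finite sequence of steps select $b_1,\dots,b_m$, in their order of occurrence, each at least $\varepsilon^{-20}$. Put $b_0=0$. The other steps form *gaps* $0,\dots,m$, possibly empty, with sums $t_0,\dots,t_m$. We require $t_0\ge\varepsilon^{-16}$. Choose numbers

$$T_i\ge t_i+\varepsilon b_i .$$

Each gap $i<m$ receives one of two types, and a *gain* $G_i$.

- Any gap may be declared *direct*, with
$$G_i=\frac{b_{i+1}}{5\sqrt{T_i(T_i+\varepsilon b_{i+1})}}. \tag{7}$$
- A gap may be declared *regular* if it has tail sums (sums of its last few steps) $t_i=r_0,r_1,\dots,r_M$ with $r_{j+1}\le\rho r_j$ and $r_M\ge\varepsilon b_{i+1}+\varepsilon^{-16}$. Then
$$G_i=\theta b_{i+1}/T_i. \tag{8}$$

We call these data a *plan*.

**Theorem 2.** *For every plan there are a composite problem in $4m+1$ variables and a starting point of norm one in its domain, such that the last iterate $x$ of* (4) *satisfies*

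$$F(x)\ge\frac{(G_0\cdots G_{m-1})^2}{8T_m}.$$

*Proof.* We use scalar variables $u_0,\dots,u_m$, on which $H$ vanishes, and triples $\xi_0,\dots,\xi_{m-1}$ as in Lemma 2. Initially $u_0=1$ and all other variables are zero. *Stage* $i$ consists of the iterate produced by $b_i$ (the starting point if $i=0$) and those produced by gap $i$.

Let $o_i$ be the value of $u_i$ just before $b_i$, and let $D_i$ be its increase during $b_i$. Here $o_0=0$ and $D_0=1$. Put $\hat u_i=(u_i-o_i-\delta D_i)_+$. The function to be constructed is

$$h=\max\{0,h_0,\dots,h_m\}+\sum_{i<m}\chi_i(\xi_i).$$

*The functions $h_i$.* For the last gap let $h_m=\gamma_m\hat u_m$, with $\gamma_m=D_m/(4T_m)$.

For a direct gap, $h_i$ consists of the single piece

$$\gamma_i\hat u_i-g_iu_{i+1}+\varphi_i(\xi_i)+\text{const},\qquad \gamma_i=\frac{D_i}{4T_i},\quad g_i=\frac{D_i}{4\sqrt{T_i(T_i+\varepsilon b_{i+1})}}.$$

Its preparatory steps are $\varepsilon^2b_i$ (omitted if $i=0$), followed by the steps of the gap.

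For a regular gap let $\gamma_i=(1-2\delta)D_i/T_i$ and

$$a_j=\gamma_i(\cos\omega)^{2j}(\cos j\omega,\,-\sin j\omega),\qquad \ell_j=a_j\cdot(\hat u_i,u_{i+1})+\text{const},\qquad 0\le j\le M.$$

Define $h_i=\max\{\ell_0,\dots,\ell_{M-1},\ \ell_M+\varphi_i(\xi_i)\}$. Let $-g_i$ be the second component of $a_M$. Note that $|a_j|\ge(1-2\omega)\gamma_i$ and $g_i\ge(1-3\omega)\gamma_i$. *Phase* $j$ consists of the steps which belong to the tail of sum $r_j$ but not to that of sum $r_{j+1}$, where $r_{M+1}=0$. The preparatory steps are those of phase $M$.

In both cases $\varphi_i$, and the block of $H$ acting on $\xi_i$, come from Lemma 2 with $b=b_{i+1}$ and $E=E_i:=b_{i+1}g_i^2$. The later steps are all steps after $b_{i+1}$. Every piece is convex, since the coefficient of $\hat u_i$ is nonnegative.

*The iterates.* In gap $i$ we prescribe a subgradient of the current piece of $h_i$. For a regular gap this is piece $j$ in phase $j$. In the step $b_{i+1}$ we prescribe weight $1-\varepsilon^2$ on the last piece of $h_i$, and weight $\varepsilon^2$ on the first piece of $h_{i+1}$. The triples follow Lemma 2. If gap $i+1$ is direct, the weight $\varepsilon^2$ produces exactly its first preparatory step, because $\xi_{i+1}=0$ beforehand.

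During $b_{i+1}$ the variable $u_i$ decreases, stopping at $o_i+\delta D_i$ if it gets that far. Afterwards it is constant. Further,

$$D_{i+1}=b_{i+1}\big((1-\varepsilon^2)g_i-\varepsilon^2\gamma_{i+1}\big).$$

This is a linear equation for $D_{i+1}$, in which $\gamma_{i+1}\le D_{i+1}/(\varepsilon b_{i+1})$. Hence

$$(1-2\varepsilon)b_{i+1}g_i\le D_{i+1}\le b_{i+1}g_i,\qquad D_{i+1}\ge G_iD_i. \tag{9}$$

Throughout stage $i$ we have $\hat u_i\ge\delta D_i$ if the gap is regular, and $\hat u_i\ge D_i/2$ otherwise.

We fix the additive constants by two conditions. Consecutive $\ell_j$ agree at the iterate where the phase changes. For $i<m$, the last piece of $h_i$ vanishes at the last iterate of stage $i$. The current piece decreases during the stage, so it is nonnegative there. Let $V_i$ be its value at the first iterate of the stage.

The quantities $\kappa$ and $U$ of Lemma 2 satisfy

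$$4\kappa^2\le12\varepsilon\gamma_i^2\quad\text{(regular)},\qquad 4\kappa^2U\le g_i^2(T_i+\varepsilon b_{i+1})=\frac{D_i^2}{16T_i}\quad\text{(direct)}. \tag{10}$$

For $i\ge1$ this yields

$$V_i\le2D_i^2/T_i\le2E_{i-1}/\varepsilon.$$

It also shows that in gap $i\ge1$ the current piece falls, per unit of step length, by at most

$$2\big(D_i/(\varepsilon b_i)\big)^2\le2\varepsilon^{18}E_{i-1}. \tag{12}$$

For a direct gap we have used $U\ge\varepsilon^2b_i$ here.

*The functions $\chi_i$.* During $b_{i+1}$, the terms in $\hat u_i$ and $u_{i+1}$ of the last piece of $h_i$ fall by an amount $\Delta_i\in[E_i/2,3E_i]$. Indeed, the term in $u_{i+1}$ falls by $g_iD_{i+1}\in[E_i/2,E_i]$. The term in $\hat u_i$ falls by at most $b_{i+1}g_i^2$ in the regular case. In the direct case it falls by at most $\min\{b_{i+1}\gamma_i^2,\gamma_iD_i\}\le2E_i$, as one sees by distinguishing $\varepsilon b_{i+1}\le T_i$ from $\varepsilon b_{i+1}>T_i$.

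We take $\chi_i$ from Lemma 2 with $W=V_{i+1}+\Delta_i$. Then the last piece of $h_i$ and the first piece of $h_{i+1}$ both equal $V_{i+1}$ at the first iterate of stage $i+1$.

It remains to check that the prescribed pieces attain the maximum in $h$, and that $h(0)=0$. This follows from (a), (b) and (c) below.

(a) *In stage $i$ the current piece is the largest piece of $h_i$.* Only regular gaps need a proof. Let $d_j$ be the current piece minus piece $j$. It vanishes in phase $j$ and at the iterate where that phase begins.

In an earlier phase $l$, the difference $d_j$ decreases at the rate $(a_l-a_j)\cdot a_l\ge0$. So $d_j\ge0$ before phase $j$. In phase $j+1$ it increases at a rate of at least

$$(a_j-a_{j+1})\cdot a_{j+1}-12\varepsilon\gamma_i^2\ge\omega^2\gamma_i^2/8,$$

and this phase has sum at least $r_{j+1}/2$. Afterwards $d_j$ decreases at a rate of at most $2\gamma_i^2$, over steps of sum at most $\rho r_{j+1}$. Since $2\rho=\omega^2/16$, it remains nonnegative.

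(b) *At the origin and at all iterates before stage $i$, we have $h_i\le0$.* At these points $\hat u_i=0$ and, for $i<m$, also $u_{i+1}=0$ and $\xi_i=0$. Thus $h_m=0$. For $i<m$ we compare with the last iterate of stage $i$. In the direct case (10) gives

$$h_i\le-\gamma_iD_i/2+g_i^2U+4\kappa^2U\le0 .$$

In the regular case every $a_j$ has first component at least $\gamma_i\omega/2$. At the last iterate of the stage, $\ell_j\le\gamma_i^2r_1$, $u_{i+1}\le\gamma_ir_1$ and $\hat u_i\ge\delta\gamma_iT_i$. Hence

$$h_i\le\gamma_i^2T_i(2\rho-\omega\delta/2)\le0.$$

(c) *After stage $i$, the function $h_i$ does not exceed the current piece.* At these iterates $\hat u_i$ is at most its value at the end of stage $i$, and $u_{i+1}\ge o_{i+1}+\delta D_{i+1}$. By (a), the pieces $\ell_0,\dots,\ell_{M-1}$ are therefore nonpositive.

For the last piece, equality holds at the first iterate of stage $i+1$. At later iterates we use Lemma 2(iii). Under its first alternative the piece is at most

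$$4\varepsilon^2E_i-\delta g_iD_{i+1}\le0.$$

Under the second alternative the iterate belongs to stage $i+1$, and the piece is at most

$$V_{i+1}+(g_i\gamma_{i+1}-\varepsilon^{15}E_i)t.$$

Here $g_i\gamma_{i+1}\le\varepsilon^{19}E_i$. By (12), the current piece is at least $V_{i+1}-2\varepsilon^{18}E_it$, which is no smaller.

Thus the prescribed sequence satisfies (4). At its last iterate $F\ge h_m\ge D_m^2/(8T_m)$, and (9) completes the proof. ∎

## 5. The Selection of the Long Steps

We may assume that $p<2$. Fix $p_*<p_0<p_1<p$ and set

$$\theta=\frac1{4^{p_0}-2^{p_0+1}}.$$

The inequality $\theta<1$ is equivalent to $p_0>p_*$. This is the only place where $p_*$ enters.

### 5.1. An extremal inequality

Consider a list $s_0,b_1,s_1,\dots,b_m,s_m$ of positive numbers. A *run* is a part of the list from $s_j$ to $s_l$, with $j<l$. Let $\Sigma$ be the sum of all its entries, and let

$$\Pi=\frac{s_j\cdots s_l}{(\theta b_{j+1})\cdots(\theta b_l)}.$$

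To *merge* a run is to replace it by the single entry $\Sigma$. The list is *reduced* if $\Pi\le\Sigma$ for every run. Its *weight* is $\sum_js_j^{1/p_0}$. For a list with one entry we put $\Pi=s_0$.

**Lemma 3.** *Every list can be made reduced by merging runs, without increasing its weight. For a reduced list, the value $\Pi^{1/p_0}$ of the whole list is at most its weight.*

*Proof.* For $0<x<1$ we have

$$\frac{1-x^{p_0}-(1-x)^{p_0}}{(x(1-x))^{p_0}}=\frac{p_0(p_0-1)}{(x(1-x))^{p_0-1}}\int_0^1\!\!\int_0^1\big(xu+(1-x)v\big)^{p_0-2}\,du\,dv.$$

The integral is convex in $x$ and symmetric about $1/2$. Both factors on the right are therefore smallest at $x=1/2$, where the left side equals $1/\theta$. With $Z=(s_0^{1/p_0}+s_1^{1/p_0})^{p_0}$ and $x=(s_0/Z)^{1/p_0}$, this gives $s_0+s_1+s_0s_1/(\theta Z)\le Z$. Consequently

$$\min\{s_0+b+s_1,\ s_0s_1/(\theta b)\}\le Z\qquad\text{for all }b>0.$$

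This proves the second assertion for $m=1$, and the case $m=0$ is trivial.

Let $m\ge2$ and use induction. If a proper run has $\Pi=\Sigma$, merge it. The new list is reduced and has the same total $\Pi$. We apply the induction hypothesis to the run and to the new list.

If there is no such run, divide the smaller of $b_1,b_2$ by a factor which increases continuously from $1$, and multiply the other by the same factor. The weight and the total $\Pi$ are unchanged, and the total $\Sigma$ does not decrease. The run containing only the shrinking entry and its two neighbours has $\Pi\to\infty$. Hence there is a first factor at which a proper run has $\Pi=\Sigma$. The list is then still reduced, and the preceding argument applies.

For the first assertion, take a run with $\Pi>\Sigma$ which is minimal under inclusion. In a copy of this run, increase the first $b$ until $\Pi=\Sigma$. The copy is reduced. By the second assertion its value of $\Sigma^{1/p_0}$, and hence that of the original run, is at most the weight of the run. So merging the original run does not increase the weight. We repeat this until the list is reduced. ∎

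If all $s_j\ge A$ in a reduced list, then all $b_j\ge A/3$. This follows from $s_{j-1}s_j/b_j\le s_{j-1}+b_j+s_j$.

### 5.2. A large sum of steps gives a gain

From now on $N$ is large, and $C$ denotes constants depending only on $p_0,p_1,p$. Put

$$K=N^{(p-p_1)/100},\qquad\varepsilon=K^{-3},\qquad q=\tfrac12(1/p_0-1/p_1).$$

**Lemma 4.** *Consider at most $2N$ consecutive steps with sum $S\ge N^p$. Suppose that they directly follow a selected step $a\le S$, or that they begin the sequence, in which case $a=0$. Then one can select some of them, each at least $\varepsilon^{-20}$, and assign types and numbers $T_i$ to the gaps preceding these steps, so that the product of the gains is at least $K^{q/2}$.*

*Proof.* Let $n(\lambda)$ be the number of the given steps which are at least $\lambda$. Choose $\Lambda$ maximizing $\lambda^{1/p_1}n(\lambda)$, and put $\nu=n(\Lambda)$. Then

$$n(\lambda)\le\nu(\Lambda/\lambda)^{1/p_1}.$$

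By integration, the steps smaller than $\lambda$ have sum at most $C\nu\lambda(\Lambda/\lambda)^{1/p_1}$. No step exceeds $\Lambda\nu^{p_1}$. Therefore

$$S\le C\Lambda\nu^{p_1},\qquad\Lambda\ge K^{100}/C. \tag{13}$$

Put $A=\Lambda/K$. Cut the sequence after each step which is at least $\Lambda$. This gives $\nu$ blocks, and we ignore the remainder. To each block attach a list as follows. Its entries $b_j$ are the steps of the block in $[A,\Lambda)$. Each $s_j$ is $A$ plus the sum of the smaller steps in the corresponding position. Since $s_j\ge A$, the total weight of these lists is at most

$$A^{1/p_0-1}\sum s_j\le C\nu A^{1/p_0}K^{1/p_1}=C\nu\Lambda^{1/p_0}K^{-2q}.$$

Call a block *good* if its weight is at most $\Lambda^{1/p_0}K^{-q}$ and its last step is at most $K\Lambda$. At most $C\nu K^{-q}$ blocks are not good. So either all $J=\nu$ blocks are good, or there are $J\ge K^q/C$ consecutive good blocks.

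Apply Lemma 3 to each of these $J$ blocks. Select the remaining entries $b_j$ and the last step of the block. Every selected step $b$ lies in $[A/3,K^2A]$ and is preceded by a list entry $s\ge A$. Each reduced list has $\Pi\le\Lambda K^{-q}$. Hence, with the product taken over all selected steps,

$$\prod\frac{\theta b}{s}\ge(\theta K^q)^J. \tag{14}$$

We now show that every gap except the first can be given a gain of at least $\theta b/s$, possibly after selecting one more step in it. Let $t\le s-A$ be the sum of the gap. Note that $\varepsilon$ times any step in these blocks is at most $A/K$. There are three possibilities.

1. Suppose that $t<\rho A$. Declare the gap direct, with $T_i=2\rho A$. By (7) its gain is at least $b/(13\rho A)\ge b/s$.

2. Suppose that $t\ge\rho A$, and that each interval $(\rho^{2j+1}A,\rho^{2j}A]$ with $1\le j\le M$ contains a tail sum. By (13) the gap may be declared regular, with $T_i=s$. Its gain is $\theta b/s$.

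3. Suppose that $t\ge\rho A$, and that one of these intervals, say $(\lambda,\lambda/\rho]$, contains no tail sum. Then the gap contains a step $a'\ge\lambda/(2\rho)$ which is followed, within the gap, by steps of sum at most $\lambda$. Select $a'$ as well. Declare the two new gaps direct, with the numbers $s$ and $2\lambda$. The product of their gains is at least
$$\frac{a'}{8s}\cdot\frac{b}{13\lambda}\ge\frac{b}{208\rho s}\ge\frac bs.$$

By (13), all selected steps exceed $K^{60}=\varepsilon^{-20}$.

Finally, declare the first gap direct. Take $T_i$ to be $s+\varepsilon a$ plus the sum of the given steps before the $J$ blocks. The gain is at least $b/(8T_i)$. Compared with (14), we lose a factor of at most $8T_i/s$.

If all blocks are good, then $T_i/s\le2\nu^{p_1}=2J^{p_1}$ by (13). Otherwise $T_i/s\le N^3$, while $J\ge K^q/C$. In both cases the product of the gains is at least $K^{q/2}$ for large $N$. ∎

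### 5.3. Proof of Theorem 1

A unit step of (4) does not increase the norm, because $\|I-H\|\le1$ and the proximal map is nonexpansive and fixes the origin. We may therefore put unit steps in front of the given sequence, construct a problem for the longer sequence, and take the iterate after the added steps as the starting point. In particular, it suffices to treat large $N$, at the cost of decreasing $c_p$.

Put $N$ unit steps in front. Unit steps are never selected, so the requirement $t_0\ge\varepsilon^{-16}$ will hold, and the added steps do not increase the dimension.

We build a plan from left to right. Let $\Gamma$ be the product of the gains so far, let $S=\Gamma^2N^p$, and let $a$ be the last selected step. We maintain

$$\Gamma\ge1,\qquad a\le S.$$

Initially $\Gamma=1$ and $a=0$. Suppose that the steps after $a$ have sum greater than $S$, and let $b$ be the first of them at which their partial sum exceeds $S$.

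If $b\ge K^qS$, select $b$ and declare the preceding gap direct, with $T_i=2S$. Then

$$G_i^2=\frac{b^2}{50S(2S+\varepsilon b)}\ge\frac bS,$$

so the new value of $S$ is at least $b$.

If $b<K^qS$, apply Lemma 4 to the steps after $a$, up to and including $b$. The new value of $S$ is at least $K^q$ times the old one, and hence exceeds each of these steps.

In both cases the two inequalities are preserved and at least one step is selected. So the process ends, with remaining steps of sum at most $S$. Take $T_m=2S$. By Theorem 2, the last iterate satisfies

$$F\ge\frac{\Gamma^2}{16S}=\frac1{16N^p}.$$

Lemma 1 converts this composite problem into a problem (1) in at most $4N+2$ variables. Scaling the variables and the objective gives the assertion for general $L$ and $R$. ∎

## 6. Conclusions

For convex quadratic programs over general convex sets, the optimal exponent for the last iterate of the projection method with prescribed positive scaling parameters is $\log_2(1+\sqrt2)$. This holds already for trust region problems in polyhedral norms. Without constraints, Chebyshev scaling and momentum give the same order on quadratic problems. With constraints they do not, and in this sense the reservation expressed in [6] about recursions of steepest descent type is justified.

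The theorem determines the exponent, but not the rate up to a constant factor. Its feasible set depends on the parameters, and its starting point need not be the centre. It therefore does not settle the best rate on the Euclidean ball or on a box. Nor does it cover parameters computed from the iterates, such as the steplength of the projection and contraction method.
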